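\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\kl}{\mathrm{kl}}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\TR}{\mathrm{TR}}

\title{Optimal Logarithmic Regret for Contextual Bandits\\ with Knapsack Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider contextual bandits with knapsacks in which the sets of customer types, products and resources are finite, consumption is known, and mean rewards must be learned.
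Xu (2026) bounds the total regret of a re-solving algorithm over $T$ periods by $O(\ln^3T)$, assuming unique and strictly positive shadow prices, and leaves the relaxation of this assumption open.
We remove the assumption and improve the rate.
Our algorithm solves one linear program per period and does not know the arrival probabilities.
Its regret against the hindsight optimum is $O(\ln T)$ on every instance, uniformly in the capacities.
When the dual solution is unique, its regret is at most $(c^*+o(1))\ln T$ for an explicit constant $c^*$.
A matching lower bound shows that $c^*$ is optimal for Bernoulli rewards and, outside one boundary case, for Gaussian rewards.
\end{abstract}

\section{Introduction}

A platform that assigns arriving customers to products usually knows what each assignment will consume, but it finds out what the assignment is worth only by trying it.
Its trials draw on the same inventory as its sales.
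Contextual Bandits with Knapsacks (CBwK) is the standard model of this situation, and its general algorithms have regret of order $\sqrt T$ over $T$ periods.

Much smaller regret is possible when there are finitely many customer types and consumption is known.
The natural method is to re-solve a fluid linear program (LP) in every period, using the remaining capacity and upper confidence bounds (UCBs) on the rewards.
For $I$ customer types, $J$ products and $K$ resources, \citet{Xu} gives such an algorithm with the regret bound
\begin{equation}\label{eq:xu}
\frac{252IJ^2}{\Delta}\ln^3T+O(\ln T),
\end{equation}
where $\Delta$ is the smallest optimality gap of a suboptimal extreme point of the fluid LP.
The bound requires a unique dual solution with strictly positive resource prices.
This excludes spare capacity, and it typically fails when a capacity equals the expected demand of the customers it is meant to serve.

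We change the way the LP solution is turned into an assignment.
Our algorithm looks for a wide range of magnitudes that contains no coordinate of the solution.
It discards the coordinates below this range and follows the others proportionally.
This gives two results.

First, the regret is logarithmic on every instance (Theorem~\ref{thm:all}).
Degeneracy, ties and arbitrary capacities are all allowed.
This settles the extension left open by \citet{Xu}.
It also answers a question of \citet{Wu}, who asked whether regret below $\sqrt T$ is possible in the degenerate cases of the single-resource problem.

Second, when the dual solution is unique we identify the optimal coefficient $c^*$ of $\ln T$, and the same algorithm attains it (Theorems~\ref{thm:sharp} and~\ref{thm:lower}).
In the setting of \citet{Xu}, and against the same benchmark, \eqref{eq:xu} improves to
\[
(c^*+o(1))\ln T,\qquad c^*\le \frac{2J}{\Delta}.
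\]
Table~\ref{tab:lit} compares these results with earlier ones.

\begin{table}[htbp]
\centering\footnotesize
\begin{tabular}{llll}
\toprule
\textbf{Reference}&\textbf{Resources}&\textbf{Condition}&\textbf{Total regret}\\
\midrule
\citet{AD}&Many&None&$\tilde O(\sqrt T)$\\
\citet{Wu}&One, unit consumption&Nondegenerate&$O(\ln T)$\\
\citet{Wu}&One, unit consumption&Degenerate&$O(\sqrt T)$\\
\citet{VBG}&One, accept or reject&Distinct reward-to-size ratios&$O(\ln T)$\\
\citet{Chen}&Many&Nondegenerate, richer feedback&$O(\ln T)$\\
\citet{Xu}&Many&Unique positive dual&$O(\ln^3T)$\\
\addlinespace
\textbf{Theorem~\ref{thm:all}}&Many&None&$O(\ln T)$\\
\textbf{Theorems~\ref{thm:sharp}, \ref{thm:lower}}&Many&Unique dual&$(c^*+o(1))\ln T$\\
\bottomrule
\end{tabular}
\caption{Regret bounds with random contexts and capacities proportional to $T$.}
\label{tab:lit}
\end{table}

\section{Literature Review}

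We draw on three lines of work and indicate what is borrowed from each.

\subsection{Bandits and Asymptotic Optimality}
\citet{LR} determined the optimal coefficient of $\ln T$ for unconstrained bandits.
We use the KL-UCB index and the peeling argument of \citet{GC}, and the change-of-measure argument in the form given by \citet{GMS}.
Our way of trading a confidence width against a gap follows \citet{WC}.

The closest precedent for $c^*$ is due to \citet{BKK}.
They obtain an optimal constant of the same form, a sum of reduced costs divided by divergences, for bandits without contexts whose resources are replenished at a constant rate.
\citet{LKC} obtain the optimal constant for multiple-play bandits with a budget in each round.
Neither model has to pace a fixed inventory against random arrivals.

\subsection{Contextual Bandits with Knapsacks}
Bandits with knapsacks were introduced by \citet{BKS} and extended to contexts by \citet{BLS} and \citet{AD}.
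Without contexts, logarithmic bounds are due to \citet{FJ}, \citet{LSY} and \citet{SS}.
For deterministic consumption, \citet{FJ} need no nondegeneracy condition, but the LP that their optimal policy follows is then not random.

With contexts, the closest results are those in Table~\ref{tab:lit}.
The bound of \citet{VBG} allows degenerate capacities, for one resource and accept-or-reject decisions.
In \citet{Chen}, each non-null action reveals an external factor that determines the rewards of all actions.
We know of no earlier $O(\ln T)$ bound that combines random contexts, several resources, bandit feedback and degeneracy.

\subsection{Network Revenue Management and Re-Solving}
When rewards are known, \citet{JK} obtain constant regret on nondegenerate instances by a martingale analysis of the remaining capacity.
Like \citet{Xu}, we use this idea when the dual solution is unique.
\citet{AG}, \citet{BW} and \citet{VB} remove nondegeneracy by avoiding actions to which the LP gives little weight.
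\citet{LZ} do so with unknown arrival probabilities and a first-order method, and our time scale $\min\{t,T-t+1\}$ also appears there.
Our decomposition of the regret into one-period losses is the compensated coupling of \citet{VB}.
Circuits are a classical tool of LP sensitivity analysis \citep{Rock,CGST,ENV}.
What we add is a rule for discarding actions that is compatible with learning, together with its analysis.

\subsection{Paper Organization}
\S\ref{sec:model} gives the model, and \S\ref{sec:policy} the algorithm and benchmark.
\S\ref{sec:dev} bounds the loss in one period.
\S\ref{sec:regret} states and proves the theorems.
\S\ref{sec:example} works out an example, and \S\ref{sec:con} concludes.
The lemmas are proved in the appendix.

\section{Model}\label{sec:model}

There are $T$ periods and $K\ge1$ resources with initial capacities $B\in\R_+^K$.
In each period, independently of the past, at most one customer arrives.
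A customer of type $i\in\{1,\dots,I\}$ arrives with probability $\lambda_i>0$.
The decision maker sees the type and assigns a product $j\in\{0,\dots,J\}$, where $j=0$ means rejection.

The \emph{pair} $e=(i,j)$ consumes a known vector $a_e\in[0,C]^K$.
It earns an independent draw from an unknown distribution with mean $r_e\in[-1,1]$, and only this reward is observed.
Rejection consumes and earns nothing.
We treat two reward models together, and the algorithm is told which one applies.
\begin{itemize}
\item[(G)] The reward $R$ of pair $e$ satisfies $\E\exp(s(R-r_e))\le\exp(\sigma^2s^2/2)$ for all real $s$, with $\sigma>0$ known. We set $\kl(p,q)=(p-q)^2/(2\sigma^2)$.
\item[(B)] Rewards lie in $[0,1]$. We set $\kl(p,q)=p\ln\frac pq+(1-p)\ln\frac{1-p}{1-q}$ and $\sigma=1/2$.
\end{itemize}
In both models $\kl(p,q)\ge(p-q)^2/(2\sigma^2)$. In (B) this is Pinsker's inequality.

In \citet{Xu}, $r_{ij}=X_i^\top AY_j$ for an unknown matrix $A$, consumption depends only on $j$, and the noise lies in $[-1,1]$.
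By Hoeffding's lemma this is a case of (G) with $\sigma=1$.
The feature matrices there are square and invertible, so linearity imposes no relation among the $r_{ij}$.
Of the normalization in that paper we keep only $|r_{ij}|\le1$.

\subsection{Summary of notation}
\begin{itemize}\itemsep0pt
\item $\cE$ is the set of all $I(J+1)$ pairs, and $\cE_+$ is the set of pairs with $j\ge1$.
\item $H$ is the constraint matrix, with $I+K$ rows. It has a column $H_e=(\mathbf 1_i,a_e)$ for each pair $e=(i,j)$ and a \emph{slack} column $H_k=(0,\mathbf 1_k)$ for each resource. Here $\mathbf 1_i$ and $\mathbf 1_k$ are unit vectors.
\item Reward vectors are indexed by the columns of $H$ and vanish outside $\cE_+$.
\item $e(t)$ is the pair chosen in period $t$. If nobody arrives, every quantity indexed by $e(t)$ is zero.
\item $n_t=T-t+1$ and $m_t=\min\{t,n_t\}$.
\item $B_t$ is the capacity left at the start of period $t$, and $b_t=B_t/n_t$.
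\item $\Lambda_t$ is the vector of arrival counts in periods $t,\dots,T$, and $d_t=(\Lambda_t,B_t)$.
\item $\hat\lambda_t$ is the vector of arrival frequencies in periods $1,\dots,t-1$, with $\hat\lambda_1=0$.
\item $N_{et}$ is the number of uses of $e$ before period $t$, and $\hat r_{et}$ is their average reward.
\item $\cF_t$ is the history before period $t$.
\item $g^+$ and $g^-$ are the positive and negative parts of $g=g^+-g^-$, and $\|\cdot\|$ is the Euclidean norm.
\end{itemize}

\subsection{Stochastic formulation and optimal policy}
A policy $\pi$ is \emph{feasible} if it is non-anticipating and $\sum_ta_{e(t)}\le B$ almost surely.
Its expected total reward is $\TR^\pi=\E\sum_tr_{e(t)}$.
We write $\TR^{opt}$ for the largest such reward among feasible policies that know $r$ and $\lambda$.

\section{Policy and Benchmark}\label{sec:policy}

\subsection{Summary of main ideas}
In a degenerate instance, a small coordinate of the LP solution may be caused by demand noise alone, and following such coordinates can cost order $\sqrt T$.
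So they should be discarded.
With unknown rewards this creates a difficulty.
A pair just below the cutoff may have an inflated UCB, which may be the reason why a bad pair just above the cutoff is in the solution.
The first pair is not tried, so the error is not corrected.

We therefore place the cutoff where no coordinate is near it.
A basic solution has at most $K$ small positive assignment coordinates, so one of any $K+1$ disjoint bands of small magnitudes is empty.
The pairs below that band carry too little weight to force a pair above it into the solution.
Every mistake can then be charged to pairs that the algorithm does try.

\subsection{Online Algorithm $BR$}
The algorithm is called Band Re-solving ($BR$).
Let $\beta_t=\ln(t+2)+4\ln\ln(t+2)$.
Let $\kl^+(p,q)$ equal $\kl(p,q)$ if $p<q$ and $0$ otherwise.
In each period $t=1,\dots,T$:
\begin{enumerate}
\item For $e\in\cE_+$ compute $u_{et}=\max\{q\le1:N_{et}\,\kl^+(\hat r_{et},q)\le\beta_t\}$, with $u_{et}=1$ if $N_{et}=0$.
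\item Find a basic optimal solution $x_t$ of
\[
\max\{u_t^\top x:\ Hx=(\hat\lambda_t,b_t),\ x\ge0\}.
\]
\item Let $\rho_t=m_t^{1/(6K+6)}$. Among the numbers $h=m_t^{-1/3}\rho_t^{\,l}$, $l=0,\dots,K$, let $h_t$ be the smallest for which no $x_{et}$, $e\in\cE$, lies in the band $(h,\rho_th]$. If there is none, let $h_t=m_t^{-1/3}$. The \emph{active set} is $\cA_t=\{e\in\cE:x_{et}>h_t\}$.
\item If a customer of type $i$ arrives, choose an active pair $e$ of that type with probability proportional to $x_{et}$. If the type has no active pair, reject the customer.
\end{enumerate}
All the bands lie in $(m_t^{-1/3},m_t^{-1/6}]$.
The policy is feasible, because an active pair has $x_{et}>1/n_t$ and $a_ex_{et}\le b_t$, and hence $a_e\le B_t$.

\subsection{Benchmark}
For $d\in\R_+^{I+K}$ define
\begin{equation}\label{eq:lp}
V(d)=\max\{r^\top x:Hx=d,\ x\ge0\}=\min\{d^\top y:H^\top y\ge r\}.
\end{equation}
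The rejection and slack columns of $H$ form an identity matrix.
So the primal is always feasible, and every dual feasible $y=(\nu,\mu)\in\R^I\times\R^K$ is nonnegative.
We measure regret against the \emph{hindsight optimum} $V(d_1)$:
\[
\cL=V(d_1)-\sum_{t=1}^Tr_{e(t)},\qquad \Reg^\pi(T)=\E\,\cL .
\]

In asymptotic statements, $T\to\infty$ and $B/T\to b$ with all $b_k>0$, and the other data are fixed.
Let $\bar d=(\lambda,b)$, and let $\cY$ be the polytope of optimal dual solutions at $\bar d$.
The function $V$ is the minimum of finitely many linear functions, one for each dual vertex.
Hence there is $\eta_0>0$ such that
\begin{equation}\label{eq:near}
\text{every $d$ with $\|d-\bar d\|\le2\eta_0$ is positive and has an optimal dual solution in $\cY$.}
\end{equation}
By Hoeffding's inequality, the event $Q=\{\|d_1/T-\bar d\|\le\eta_0\}$ fails with probability exponentially small in $T$.

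The next assumption is needed only for the exact constant.
It is Assumption~1 of \citet{Xu} without the requirement of positive prices.

\begin{assumption}\label{ass}
$\cY$ consists of a single point $y^*=(\nu^*,\mu^*)$.
\end{assumption}

Under this assumption we write $\theta=H^\top y^*$.
Thus $\theta_e=\nu_i^*+a_e^\top\mu^*\ge r_e$ is the break-even reward of the pair $e=(i,j)$, and $\theta_k=\mu_k^*$ for a slack column.

\begin{proposition}\label{prop:bench}
Every feasible policy has $\cL\ge0$, and $\TR^{opt}\le\E V(d_1)\le V(T\lambda,B)$.
Under Assumption~\ref{ass}, $V(T\lambda,B)-\E V(d_1)\to0$.
\end{proposition}
\begin{proof}
The assignment counts and leftover capacities of a feasible policy are feasible for \eqref{eq:lp} at $d_1$.
This gives $\cL\ge0$ and the first inequality.
The second follows from the concavity of $V$.
Finally, $V(T\lambda,B)\le\E\, d_1^\top y^*$, and $d_1^\top y^*-V(d_1)$ is zero on $Q$ and $O(T)$ elsewhere.
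\end{proof}

The fluid value $V(T\lambda,B)$ is the benchmark of \citet{Xu}.
Without Assumption~\ref{ass} it can exceed $\TR^{opt}$ by order $\sqrt T$ (see \citealp{BW}, and \S\ref{sec:example}), and then no policy has logarithmic regret against it.

\section{Deviation from the hindsight allocation}\label{sec:dev}

\subsection{Re-optimization under perturbation}
A \emph{circuit} of a matrix is a nonzero vector in its kernel whose support is minimal under inclusion.
Up to scaling there are finitely many circuits.
Let $\kappa\ge1$ be the largest ratio between the absolute values of two nonzero entries of a circuit of $H$.
It depends only on the consumption vectors.

We use the conformal decomposition theorem \citep{Rock}: every vector $z$ in the kernel of a matrix is a finite sum of circuits $g$, each of which satisfies $g_fz_f>0$ whenever $g_f\ne0$.
Suppose $z=x'-x$ with $x,x'\ge0$.
Then adding any subfamily of these circuits to $x$ gives a nonnegative vector.
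Moreover $\sum_gg^-\le x$ and $\sum_gg^+\le x'$.

\begin{lemma}\label{lem:circ}
\begin{enumerate}\itemsep0pt
\item[(i)] Let $d,d'\ge0$, and let $x$ be optimal for an objective $u$ at right-hand side $d$. Then some $x'$ that is optimal for $u$ at $d'$ satisfies $\|x'-x\|_\infty\le\kappa\|d'-d\|_1$.
\item[(ii)] If $e\in\cE$ and $d\ge H_e$, then $0\le V(d)-r_e-V(d-H_e)\le C_1:=1+IJ\kappa(1+KC)$.
\item[(iii)] A circuit of $H$ has at most $K+1$ negative entries.
\end{enumerate}
\end{lemma}

\begin{definition}\label{def:gap}
A circuit $g$ of $H$ is \emph{improving} if $r^\top g>0$ and $r^\top g^+=V(Hg^+)$.
The \emph{gap} of a pair $e\in\cE_+$ is
\[
\Delta_e=\min\Big\{\frac{r^\top g}{\sum_{f\in\cE_+}g_f^-}:\ g\text{ improving},\ g_e<0\Big\},\qquad\min\emptyset=\infty .
\]
\end{definition}

An improving circuit exchanges a suboptimal bundle $g^-$ for an optimal bundle $g^+$ that uses the same customers and capacity.
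The gap is the smallest gain per product given up in such an exchange.
It is always positive, even when there are ties, and it does not depend on $B$, $\lambda$ or $T$.

The next proposition is used only for the exact constant.
It says that the optimistic prices stay near $y^*$ unless the solution uses pairs whose UCBs exceed their break-even rewards.

\begin{proposition}\label{prop:stable}
Under Assumption~\ref{ass} there are $\eta,D>0$ with the following property.
Let $d=\bar d+v+(0,z)\ge0$, where $\|v\|\le\eta$, $z\ge0$ and $z^\top\mu^*=0$.
Let $u\ge r$ be a reward vector, let $x$ be optimal for $u$ at $d$, and put $\Gamma=\sum_{e\in\cE_+}x_e(u_e-\theta_e)^+$.
Then every column $f$ satisfies $u_f\le\theta_f+D\Gamma$, and every column with $x_f>0$ satisfies $u_f\ge\theta_f-D\Gamma$.
\end{proposition}
\begin{proof}
The feasible directions of the dual polyhedron at $y^*$ form a closed cone.
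By uniqueness, $\bar d$ has positive inner product with each nonzero direction.
By compactness there is $\eta>0$ such that $\bar d^\top(y-y^*)\ge2\eta\|y-y^*\|$ whenever $H^\top y\ge r$.

Let $y=(\nu,\mu)$ be dual optimal for $u$ at $d$.
Then $H^\top y\ge u\ge r$ and $z^\top(\mu-\mu^*)\ge0$, so
\[
\eta\|y-y^*\|\le d^\top(y-y^*)=(u-\theta)^\top x\le\Gamma .
\]
With $D=\max_f\|H_f\|/\eta$ this gives $|H_f^\top y-\theta_f|\le D\Gamma$.
Finally, $u_f\le H_f^\top y$, with equality if $x_f>0$.
\end{proof}

\subsection{Expected loss in re-optimization}
The \emph{loss} in period $t$ is
\[
\ell_t=V(d_t)-r_{e(t)}-V(d_{t+1}).
\]
Since $d_{t+1}=d_t-H_{e(t)}$ and $V(d_{T+1})=0$, we have $0\le\ell_t\le C_1$ and $\sum_t\ell_t=\cL$.
For $e\in\cE_+$ define the width $w_{et}=\min\{2,\sqrt{8\sigma^2\beta_t/N_{et}}\}$, which is $2$ if $N_{et}=0$.
Let
\[
m_0=\max\Big\{\big(10(J+1)/\textstyle\min_i\lambda_i\big)^6,\ \big(12|\cE|\kappa^2\big)^{6K+6}\Big\},
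\]
and define the events
\begin{align*}
E_t&=\big\{\|\hat\lambda_t-\lambda\|_1\le\tfrac12m_t^{-1/3},\ \text{ and }0\le u_{et}-r_e\le w_{et}\text{ for all }e\in\cE_+\big\},\\
G_t&=E_t\cap\big\{\|\Lambda_t/n_t-\lambda\|_1\le\tfrac12m_t^{-1/3},\ m_t\ge m_0\big\}.
\end{align*}
Let $\cF_t^+$ be generated by $\cF_t$ and $\Lambda_1$, or equivalently by $\cF_t$ and $\Lambda_t$.
These form a filtration, with $G_t\in\cF^+_t$ and with $\ell_t$ measurable for $\cF^+_{t+1}$.
Finally, put $\psi_t=(2w_{et}-\Delta_e)^+$ if $e(t)=e\in\cE_+$, and $\psi_t=0$ otherwise.
The following inequality is the core of the analysis.

\begin{proposition}\label{prop:key}
On $G_t$, we have $\E[\ell_t\mid\cF_t^+]\le2(K+1)\,\E[\psi_t\mid\cF_t^+]$.
\end{proposition}
\begin{proof}
Fix an outcome in $G_t$ and drop the index $t$.

\emph{Step 1: the active set.}
Since $(J+1)m^{-1/6}\le\lambda_i/10$, both $\hat\lambda_i$ and $\Lambda_i/n$ are at least $0.9\lambda_i$.
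So each type has a pair with $x_e\ge0.9\lambda_i/(J+1)>m^{-1/6}$.
The basic solution $x$ has at most $I+K$ positive entries, so at most $K$ of them lie in $(0,m^{-1/6}]$.
One of the $K+1$ bands is therefore empty, and
\begin{equation}\label{eq:sep}
x_e\le h\quad(e\in\cE\setminus\cA),\qquad x_e>\rho h\ge12|\cE|\kappa^2h\quad(e\in\cA).
\end{equation}
Let $s_i$ be the sum of $x_e$ over the active pairs of type $i$.
Then $|s_i-\Lambda_i/n|\le Jm^{-1/6}+m^{-1/3}\le\Lambda_i/(9n)$.
The remaining arrivals are exchangeable, so given $\cF_t^+$ the current type is $i$ with probability $\Lambda_i/n$.
Hence only active pairs are chosen, and an active pair $e$ of type $i$ is chosen with conditional probability
\begin{equation}\label{eq:prob}
\pi_e=\frac{\Lambda_i}{n}\cdot\frac{x_e}{s_i}\in\Big[\frac9{10}x_e,\ \frac98x_e\Big].
\end{equation}

\emph{Step 2: comparison with hindsight.}
The right-hand side of the algorithm's LP is within $m^{-1/3}\le h$ of $d/n$ in the $1$-norm.
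By Lemma~\ref{lem:circ}(i), some $\tilde x$ that is optimal for $u$ at $d/n$ satisfies $\|\tilde x-x\|_\infty\le\kappa h$.
Let $x^*$ be optimal for $r$ at $d/n$, and decompose $x^*-\tilde x$ conformally.
For each circuit $g$ of the decomposition, $x^*-g$ and $\tilde x+g$ are feasible at $d/n$.
Therefore
\begin{equation}\label{eq:signs}
r^\top g\ge0\ge u^\top g .
\end{equation}
Also $g^+\le x^*$.
This forces $r^\top g^+=V(Hg^+)$, since otherwise $x^*$ could be improved by replacing its part $g^+$.
So $g$ is improving whenever $r^\top g>0$.

Call $g$ \emph{minor} if $g_f<0$ for some $f\in\cE\setminus\cA$, and let $\cG$ be the family of the other circuits in the decomposition.
For $f\in\cE\setminus\cA$ we have $\sum_gg_f^-\le\tilde x_f\le2\kappa h$, and $\|g\|_\infty\le\kappa g_f^-$ whenever $g_f<0$.
Thus
\begin{equation}\label{eq:minor}
\sum_{g\text{ minor}}\|g\|_\infty\le2|\cE|\kappa^2h .
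\end{equation}

\emph{Step 3: the loss of an active pair.}
Fix $e\in\cA$ and let $\ell(e)=V(d)-r_e-V(d-H_e)$.
Put $\cG_e=\{g\in\cG:g_e<0\}$ and
\[
v=x^*-\sum_{g\in\cG_e}g=\tilde x+\sum_{g\notin\cG_e}g .
\]
This point is feasible at $d/n$.
A circuit outside $\cG_e$ with $g_e<0$ is minor, so \eqref{eq:sep} and \eqref{eq:minor} give
\[
v_e\ge x_e-\kappa h-2|\cE|\kappa^2h\ge\tfrac34x_e\ge h\ge1/n .
\]
Let $\alpha=1/(nv_e)\le1$.
The point $n((1-\alpha)x^*+\alpha v)$ is feasible at $d$.
Its value is $V(d)-v_e^{-1}\sum_{g\in\cG_e}r^\top g$, and its coordinate $e$ is at least $1$.
Subtracting $1$ from that coordinate gives a feasible point at $d-H_e$.
Hence $x_e\ell(e)\le\frac43\sum_{g\in\cG_e}r^\top g$.
Summing over $e$ and using Lemma~\ref{lem:circ}(iii) and \eqref{eq:signs},
\begin{equation}\label{eq:loss}
\sum_{e\in\cA}x_e\ell(e)\le\frac43(K+1)\sum_{g\in\cG}r^\top g .
\end{equation}

\emph{Step 4: charging the loss to active pairs.}
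Let $g\in\cG$ have $r^\top g>0$, and write $\cA_+=\cA\cap\cE_+$.
Every pair with $g_e<0$ is active.
So \eqref{eq:signs} and the event $E_t$ give
\[
r^\top g\le(r-u)^\top g\le\sum_{e\in\cA_+}w_eg_e^- .
\]
Definition~\ref{def:gap} gives $r^\top g\ge\sum_{e\in\cA_+:\,g_e<0}\Delta_eg_e^-$.
Subtracting this from twice the previous inequality yields
\[
r^\top g\le\sum_{e\in\cA_+}(2w_e-\Delta_e)^+g_e^-,
\]
which also holds if $r^\top g=0$.
For active $e$ we have $\sum_gg_e^-\le\tilde x_e\le x_e+\kappa h\le\frac{13}{12}x_e$.
Combining this with \eqref{eq:prob} and \eqref{eq:loss},
\[
\sum_{e\in\cA}\pi_e\ell(e)\le\frac98\cdot\frac43\cdot\frac{13}{12}\cdot\frac{10}9\,(K+1)\sum_{e\in\cA_+}\pi_e(2w_e-\Delta_e)^+ .
\]
The numerical factor is $65/36<2$.
\end{proof}

\section{Regret of the Online Algorithm}\label{sec:regret}

We now state the main results. The first makes no assumption on the LP.

\begin{theorem}\label{thm:all}
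For every instance, every $T\ge1$ and every $B\in\R_+^K$,
\[
\Reg^{BR}(T)\le(K+1)\min\Big\{64\sigma^2\beta_T\sum_{e\in\cE_+}\frac1{\Delta_e},\ \ 24\sigma\sqrt{IJT\beta_T}\Big\}+C_0 .
\]
Here $\beta_T=(1+o(1))\ln T$, and $C_0=8(K+1)IJ+C_1(2m_0+30IJ+3072I^7)$ does not depend on $T$, $B$ or the rewards.
\end{theorem}

\begin{theorem}\label{thm:sharp}
Under Assumption~\ref{ass},
\[
\limsup_{T\to\infty}\frac{V(T\lambda,B)-\TR^{BR}}{\ln T}\le c^*:=\sum_{e\in\cE_+:\ r_e<\theta_e\le1}\frac{\theta_e-r_e}{\kl(r_e,\theta_e)},
\]
where a term with infinite denominator is zero.
Moreover $c^*\le2\sigma^2J/\Delta$, where $\Delta$ is the smallest optimality gap of a suboptimal extreme point of \eqref{eq:lp} at $\bar d$.
\end{theorem}

For the lower bound we use one of two reward families.
In model (G) it consists of Gaussian rewards with variance $\sigma^2$ and means in $(-1,1)$.
In model (B) it consists of Bernoulli rewards with means in $(0,1)$.
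A feasible policy, specified for each $T$, is \emph{consistent} if its regret is $O(T^\alpha)$ for every $\alpha>0$ and every reward vector in the family.
It may know $\lambda$.
By Theorem~\ref{thm:all}, $BR$ is consistent.
Let $\underline\theta_e$ and $\overline\theta_e$ be the minimum and maximum of $H_e^\top y$ over $y\in\cY$.

\begin{theorem}\label{thm:lower}
On every instance of the family, every consistent policy $\pi$ satisfies
\[
\liminf_{T\to\infty}\frac{\TR^{opt}-\TR^\pi}{\ln T}\ge\sum_{e\in\cE_+:\ r_e<\underline\theta_e,\ \overline\theta_e<1}\frac{\underline\theta_e-r_e}{\kl(r_e,\overline\theta_e)} .
\]
Under Assumption~\ref{ass} the right-hand side equals $c^*$ for Bernoulli rewards. It equals $c^*$ for Gaussian rewards if no $\theta_e$, $e\in\cE_+$, is exactly $1$.
\end{theorem}

In these two cases the regret of $BR$ is $(c^*+o(1))\ln T$ against each of the three benchmarks in Proposition~\ref{prop:bench}, and no consistent policy has a smaller coefficient.

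\subsection{Regret on the estimators}
Two lemmas turn Proposition~\ref{prop:key} into a bound over the horizon.

\begin{lemma}\label{lem:conc}
If $m_t\ge m_0$, then
\[
\Pr(G_t^c)\le\frac{20IJ}{(t+2)\ln^2(t+2)}+4I\exp\Big(-\frac{m_t^{1/3}}{4I^2}\Big).
\]
Consequently $\sum_{t=1}^T\Pr(G_t^c)\le2m_0+30IJ+3072I^7$.
\end{lemma}

\begin{lemma}\label{lem:sum}
On every sample path and for every $t\le T$,
\[
\sum_{s\le t}\psi_s\le\Psi_t:=4IJ+\min\Big\{32\sigma^2\beta_t\sum_{e\in\cE_+}\frac1{\Delta_e},\ 12\sigma\sqrt{IJt\beta_t}\Big\}.
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:all}]
Use Proposition~\ref{prop:key} on $G_s$, and $\ell_s\le C_1$ on its complement.
By Lemma~\ref{lem:sum}, for every $t\le T$,
\begin{equation}\label{eq:prefix}
\E\sum_{s\le t}\ell_s\le2(K+1)\Psi_t+C_1\sum_{s\le T}\Pr(G_s^c).
\end{equation}
Take $t=T$ and apply Lemma~\ref{lem:conc}.
\end{proof}

Proposition~\ref{prop:key} uses the UCBs only through $0\le u_{et}-r_e\le w_{et}$.
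Running the algorithm with $u_t=r$, and taking $w_{et}=0$, therefore recovers the known constant-regret result for known rewards \citep{VB}:
\begin{equation}\label{eq:known}
0\le\E V(d_1)-\TR^{opt}\le C_0 .
\end{equation}

\subsection{Regret in re-solving with a unique dual solution}
In this subsection Assumption~\ref{ass} holds, and ``w.h.p.'' means with probability tending to $1$ as $T\to\infty$.
Constants in $O(\cdot)$ may depend on everything except $t$ and $T$.
Let
\[
t_0=\lceil\ln^3T\rceil,\qquad t_1=\lfloor T/\ln T\rfloor,\qquad t_2=T-\lceil\sqrt{\ln T}\,\rceil .
\]
By Lemma~\ref{lem:conc}, w.h.p.\ $E_t$ holds for all $t\in[t_0/2,t_2]$.
The next lemma converts UCB levels into sample counts.

\begin{lemma}\label{lem:count}
Fix $e\in\cE_+$, $q\in(r_e,1)$ and $\gamma\in(0,1)$.
W.h.p., for all $t\in[t_0/2,T]$,
\[
u_{et}<q\ \Longrightarrow\ N_{et}\ge\frac{(1-\gamma)\beta_t}{\kl(r_e,q)},\qquad
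u_{et}\ge q\ \Longrightarrow\ N_{et}\le\frac{(1+\gamma)\beta_t}{\kl(r_e,q)} .
\]
\end{lemma}

We also need to know that $BR$ follows $x_t$ closely.
Let $p_{et}=\Pr(e(t)=e\mid\cF_t)$, and let $s_i$ again be the total active weight of type $i$.
Whether or not $s_i=0$, the pairs of type $i$ contribute at most $(\hat\lambda_{it}-s_i)+|\lambda_i-s_i|$ to $\sum_e|x_{et}-p_{et}|$.
Hence
\begin{equation}\label{eq:follow}
\sum_{e\in\cE}|x_{et}-p_{et}|\le\|\hat\lambda_t-\lambda\|_1+2|\cE|m_t^{-1/6}.
\end{equation}

We first show that no UCB stays much above its break-even reward.

\begin{proposition}\label{prop:above}
For every $\epsilon>0$, w.h.p.\ $u_{et}\le\theta_e+2\epsilon$ for all $e\in\cE_+$ and all $t\in[t_0,T]$.
\end{proposition}
\begin{proof}
We may assume that $\theta_e+2\epsilon<1$ whenever $\theta_e<1$.
Call period $t$ \emph{settled} if $u_{et}<\theta_e+\epsilon$ for all $e\in\cE_+$.
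We show that few periods in $[t_0/2,t_1]$ are unsettled.

Since $t_1=o(T)$, we have $b_t\to b$ uniformly over $t\le t_1$ and over sample paths.
So for large $T$ and $t\in[t_0/2,t_1]$, Proposition~\ref{prop:stable} applies to $x_t$ on $E_t$, with $z=0$.
If such a period is unsettled, then
\[
\frac\epsilon D\le\sum_{e\in\cE_+}x_{et}(u_{et}-\theta_e)^+\le\sum_{e\in\cE_+}x_{et}w_{et}
\le\frac{\epsilon}{2D}+2\sum_{e\in\cE_+:\,w_{et}>\epsilon/(2D)}x_{et}.
\]
The last sum is thus at least $\epsilon/(4D)$.
By \eqref{eq:follow}, for large $T$ a pair with $w_{et}>\epsilon/(2D)$ is then chosen with probability at least $\epsilon/(8D)$, given $\cF_t$.
On any sample path there are at most $IJ(1+32D^2\sigma^2\beta_T/\epsilon^2)$ such choices.
Together with Lemma~\ref{lem:conc}, this shows that the expected number of unsettled periods in $[t_0/2,t_1]$ is $O(\ln T)$.
By Markov's inequality, w.h.p.\ there are fewer than $\ln^2T$ of them.

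On this event, take any $t\in[t_0,T]$ and let $t'=\min\{t,t_1\}$.
The interval $[t'/2,t']$ contains a settled period $s$, and $\beta_s/\beta_t\to1$ uniformly in $t$.
Let $e$ have $\theta_e<1$.
Since $\kl(r_e,\theta_e+\epsilon)<\kl(r_e,\theta_e+2\epsilon)$, the first implication of Lemma~\ref{lem:count} with a small fixed $\gamma$ gives, for large $T$,
\[
N_{et}\ge N_{es}\ge\frac{(1-\gamma)\beta_s}{\kl(r_e,\theta_e+\epsilon)}>\frac{(1+\gamma)\beta_t}{\kl(r_e,\theta_e+2\epsilon)} .
\]
The second implication now gives $u_{et}<\theta_e+2\epsilon$.
If $\theta_e\ge1$, the claim follows from $u_{et}\le1$.
\end{proof}

Next we show that a column is used only while its UCB is nearly at the break-even level.
This requires control of the remaining capacity.

\begin{proposition}\label{prop:below}
Let $\epsilon>0$ satisfy $2D\epsilon<\theta_f-r_f$ for every column with $\theta_f>r_f$.
W.h.p., for all $t\in[t_0,t_2]$, every column $f$ with $x_{ft}>0$ has $u_{ft}\ge\theta_f-2D\epsilon$.
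\end{proposition}
\begin{proof}
Let $z_t\in\R_+^K$ be the slack part of $x_t$, so that $b_t=\sum_{e\in\cE}a_ex_{et}+z_t$.
Then
\begin{equation}\label{eq:drift}
b_{t+1}-b_t=\frac{b_t-a_{e(t)}}{n_t-1}=\frac{z_t+\zeta_t+\chi_t}{n_t-1},
\end{equation}
where $\zeta_t=\sum_ea_e(x_{et}-p_{et})$ and $\chi_t=\sum_ea_ep_{et}-a_{e(t)}$.

By \eqref{eq:follow} and $\E\|\hat\lambda_t-\lambda\|_1=O(t^{-1/2})$, we have $\E\|\zeta_t\|=O(m_t^{-1/6})$.
Therefore
\[
\E\sum_{t=t_0}^{t_2-1}\frac{\|\zeta_t\|}{n_t-1}=O\big(T^{-1/6}+n_{t_2}^{-1/6}\big)\to0 .
\]
The $\chi_t$ are bounded martingale differences, and $\sum_{t<t_2}(n_t-1)^{-2}=O(1/n_{t_2})\to0$.
By Kolmogorov's inequality and the events $E_t$, w.h.p.\ the vector
\[
v_t=\Big(\hat\lambda_t-\lambda,\ \ b_{t_0}-b+\sum_{s=t_0}^{t-1}\frac{\zeta_s+\chi_s}{n_s-1}\Big)
\]
has norm at most $\eta$ for all $t\in[t_0,t_2]$.
Assume this, together with $E_t$ for these $t$ and the conclusion of Proposition~\ref{prop:above}.

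We argue by induction on $t$, with the hypothesis that $z_s^\top\mu^*=0$ for $t_0\le s<t$.
By \eqref{eq:drift},
\[
(\hat\lambda_t,b_t)=\bar d+v_t+\Big(0,\sum_{s=t_0}^{t-1}\frac{z_s}{n_s-1}\Big).
\]
So Proposition~\ref{prop:stable} applies with $\Gamma\le2\epsilon$, and it gives the claim in period $t$.
A slack column with $\mu_k^*>0$ has $u_{kt}=0<\theta_k-2D\epsilon$, so $x_{kt}=0$.
Thus $z_t^\top\mu^*=0$, which continues the induction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
\emph{Step 1: a bound in probability.}
We have $V(d_{t_0})\le d_{t_0}^\top y^*$ and $d_{t_0}=\sum_{t\ge t_0}H_{e(t)}+(0,B_{T+1})$.
Hence
\begin{equation}\label{eq:split}
\cL\le\sum_{t<t_0}\ell_t+\sum_{t=t_0}^T(\theta_{e(t)}-r_{e(t)})+B_{T+1}^\top\mu^* .
\end{equation}
By \eqref{eq:prefix}, the first sum has expectation $O(\ln\ln T)$.

Take $\epsilon$ as in Proposition~\ref{prop:below}, and so small that $\theta_e-2D\epsilon>1$ whenever $\theta_e>1$.
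The following statements hold w.h.p.
If $\mu_k^*>0$, then resource $k$ has no slack in $x_{t_2}$, so its remaining capacity is at most $Cn_{t_2}$.
The last term of \eqref{eq:split} is therefore $O(\sqrt{\ln T})$.
So is the contribution of the periods after $t_2$.

In a period $t\in[t_0,t_2]$, every type has an active pair, because $\hat\lambda_{it}>(J+1)m_t^{-1/6}$.
So the chosen pair $e$ has $x_{et}>0$, and hence $u_{et}\ge\theta_e-2D\epsilon$.
If $\theta_e>r_e$, this forces $e\in\cE_+$ and $\theta_e\le1$.
By Lemma~\ref{lem:count}, such a pair is chosen at most
\[
1+\frac{(1+\gamma)\beta_T}{\kl(r_e,\theta_e-2D\epsilon)}
\]
times in $[t_0,t_2]$.
Since $\epsilon$ and $\gamma$ can be arbitrarily small,
\begin{equation}\label{eq:inprob}
\Pr\big(\cL>(c^*+\delta)\ln T\big)\to0\qquad\text{for every }\delta>0 .
\end{equation}

\emph{Step 2: a bound in expectation.}
Let $\ell_t^\circ$ equal $\ell_t$ on $G_t$ and $0$ otherwise, and let $\cL^\circ=\sum_t\ell_t^\circ\le\cL$.
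Lemma~\ref{lem:conc} gives $\E[\cL-\cL^\circ]=O(1)$.
Put $M=2(K+1)\Psi_T=O(\ln T)$.
Proposition~\ref{prop:key} and Lemma~\ref{lem:sum} give $\E[\sum_{s\ge t}\ell_s^\circ\mid\cF_t^+]\le M$ for every $t$.
Conditioning on $\cF^+_{t+1}$ in the cross terms,
\[
\E(\cL^\circ)^2=\E\sum_t\ell^\circ_t\Big(\ell_t^\circ+2\sum_{s>t}\ell_s^\circ\Big)\le(C_1+2M)M=O(\ln^2T).
\]
By the Cauchy--Schwarz inequality, the event in \eqref{eq:inprob} contributes $o(\ln T)$ to $\E\cL^\circ$.
Thus $\E\cL\le(c^*+\delta+o(1))\ln T$ for every $\delta>0$.
Proposition~\ref{prop:bench} transfers the bound to the fluid benchmark.

\emph{Step 3: comparison with $\Delta$.}
Let $S=\{f:\theta_f=r_f\}$, and let $e=(i,j)\in\cE_+\setminus S$.
For small $s>0$, \eqref{eq:near} and complementary slackness give a feasible point at $\bar d-sH_e$ that is supported on $S$.
So the face of $\{x\ge0:Hx=\bar d\}$ supported on $S\cup\{e\}$ has a point with $x_e>0$, and hence an extreme point with $x_e>0$.
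The optimality gap of that extreme point is $(\theta_e-r_e)x_e$.
Therefore $\Delta\le\lambda_i(\theta_e-r_e)$.
The term of $e$ in $c^*$ is then at most $2\sigma^2/(\theta_e-r_e)\le2\sigma^2\lambda_i/\Delta$.
Sum over $e$ and use $\sum_i\lambda_i\le1$.
\end{proof}

\subsection{Lower bound}
\begin{proof}[Proof of Theorem~\ref{thm:lower}]
By \eqref{eq:known} it suffices to bound $\Reg^\pi(T)$ from below.
Write $N_e=N_{e,T+1}$.
On $Q$, some $y=(\nu,\mu)\in\cY$ is optimal at $d_1$, and then $\cL=\sum_t(H_{e(t)}^\top y-r_{e(t)})+B_{T+1}^\top\mu$.
All these terms are nonnegative, so
\begin{equation}\label{eq:lbsum}
\Reg^\pi(T)\ge\sum_{e\in\cE_+}(\underline\theta_e-r_e)\E N_e-o(1).
\end{equation}

Fix $e$ with $r_e<\underline\theta_e$ and $\overline\theta_e<1$, and fix $q\in(\overline\theta_e,1)$.
Use primes for the instance in which $r_e$ is raised to $q$.
Let $s=\eta_0T/\|H_e\|$.
On $Q$, \eqref{eq:near} gives
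\[
V'(d_1)\ge qs+V(d_1-sH_e)\ge V(d_1)+s(q-\overline\theta_e).
\]
Also $\sum_tr'_{e(t)}\le V(d_1)+2N_e$.
Hence $\cL'\ge s(q-\overline\theta_e)-2N_e$ on $Q$.

Let $Z=\{N_e\le s(q-\overline\theta_e)/4\}$.
On $Z\cap Q$ the loss $\cL'$ is at least a constant times $T$, and it is always nonnegative.
Consistency at $r'$ thus gives $\Pr'(Z)=O(T^{\alpha-1})$ for every $\alpha>0$.
Consistency at $r$, \eqref{eq:lbsum} and Markov's inequality give $\Pr(Z)\to1$.

The two instances differ only in the reward distribution of $e$.
By the chain rule, the relative entropy between the two laws of the history is $\kl(r_e,q)\,\E N_e$.
The data-processing inequality, applied to the indicator of $Z$ as in \citet{GMS}, gives
\[
\kl(r_e,q)\,\E N_e\ge\Pr(Z)\ln\frac1{\Pr'(Z)}-\ln2\ge(1-o(1))\ln T .
\]
Substitute this into \eqref{eq:lbsum} and let $q\downarrow\overline\theta_e$.
The last two claims hold because $\underline\theta_e=\overline\theta_e=\theta_e$ under Assumption~\ref{ass}, and $\kl(r_e,1)=\infty$ in model (B).
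\end{proof}

The proof uses consistency only at $r$ and at the vectors obtained by raising one entry to just above $\overline\theta_e$.
So the bound also holds for any smaller parameter class, such as a norm ball, that contains these vectors.

\section{A Worked Example}\label{sec:example}
Take one resource and one product, which consumes one unit.
There are three customer types, with $\lambda_i=1/3$ and Gaussian rewards of variance $1$ and means $0.8$, $0.5$ and $0.2$.
\begin{enumerate}
\item Let $B=T/2$. The resource price is unique and equals $0.5$. Only the third type lies below its break-even reward, so $c^*=2/0.3=20/3$. The regret of $BR$ is $(20/3+o(1))\ln T$, and this is optimal.
\item Let $B=T/3$, the expected demand of the first type. Every price in $[0.5,0.8]$ is optimal, so Assumption~\ref{ass} fails. This is one of the cases left open by \citet{Wu}. The fluid value exceeds $\E V(d_1)$ by at least $0.3$ times the expected shortfall of type-1 arrivals below $T/3$, which has order $\sqrt T$. The gaps of the three types are $\infty$, $0.3$ and $0.3$, and Theorem~\ref{thm:all} gives regret $O(\ln T)$. Theorem~\ref{thm:lower} gives the lower bound $(5/3-o(1))\ln T$. So the optimal order is $\ln T$ here as well.
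\end{enumerate}

\section{Concluding Remarks}\label{sec:con}
For CBwK with finitely many types and known consumption, a single re-solving algorithm has logarithmic regret on every instance.
When the dual solution is unique, it also attains the coefficient $c^*$, which is optimal in the sense of Theorem~\ref{thm:lower}.

Two questions remain.
First, when the dual solution is not unique, our upper and lower bounds have different coefficients, and we do not know the optimal one.
Second, the additive constant $C_0$ is very large, because the band construction makes $m_0$ exponential in $K$.
Our improvement over \eqref{eq:xu} therefore concerns the growth in $T$, and it does not give a smaller numerical bound at short horizons.
It would be useful to obtain the same leading terms with a constant polynomial in $I$, $J$, $K$, $\kappa$ and $1/\min_i\lambda_i$.

\appendix
\section{Proofs}

For each $e\in\cE_+$ we draw an infinite i.i.d.\ sequence of rewards in advance and reveal one term at each use of $e$.
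Let $\bar r_e(N)$ be the average of the first $N$ terms, so that $\hat r_{et}=\bar r_e(N_{et})$.

\begin{proof}[Proof of Lemma~\ref{lem:circ}]
(i) This is the standard proximity argument \citep{CGST}.
Append an identity matrix to $H$.
Each new column duplicates a column of $H$.
So a circuit of the enlarged matrix either has two opposite entries on two equal columns, or is a relabeled circuit of $H$.
In both cases the ratios of its nonzero entries are at most $\kappa$ in absolute value.

Let $x''$ be optimal for $u$ at $d'$, and decompose the kernel vector $(x''-x,\,d-d')$ conformally.
Let $g$ be the sum of the circuits that vanish on the new columns.
Then $x+g$ is feasible at $d$, so $u^\top g\le0$.
Hence $x'=x''-g$ is feasible and optimal at $d'$.
The difference $x'-x$ is the sum of the remaining circuits, restricted to the old columns.
Each of them has maximum norm at most $\kappa$ times the $1$-norm of its part on the new columns.
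By conformality these $1$-norms add up to $\|d-d'\|_1$.

(ii) Adding $1$ to coordinate $e$ of a solution at $d-H_e$ gives a solution at $d$, which proves the lower bound.
By (i), $V(d)-V(d-H_e)\le\|r\|_1\kappa\|H_e\|_1\le IJ\kappa(1+KC)$.

(iii) Suppose that the support of the circuit involves $q$ customer types.
Its columns lie in a space of dimension $q+K$, so by minimality there are at most $q+K+1$ of them.
The entries of each type sum to zero, so at least $q$ entries are positive.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:conc}]
Fix $e\in\cE_+$ and write $\beta=\beta_t$, so that $1<\beta\le2.5\ln(t+2)$.
If $N_{et}=0$, then $0\le u_{et}-r_e\le2$.
If $N_{et}\ge1$ and $N_{et}\kl(\hat r_{et},r_e)\le\beta$, then $u_{et}\ge r_e$, and each of $u_{et}-\hat r_{et}$ and $\hat r_{et}-r_e$ is at most $\sqrt{2\sigma^2\beta/N_{et}}$.
So the condition on $e$ in $E_t$ holds unless
\begin{equation}\label{eq:bad}
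N\,\kl(\bar r_e(N),r_e)>\beta\quad\text{for some }1\le N\le t .
\end{equation}
In model (B) with $r_e\in\{0,1\}$ the rewards are constant and \eqref{eq:bad} has probability zero, so we exclude this case.

We use the peeling argument of \citet{GC}.
Let $\alpha=\beta/(\beta-1)$.
Since $\ln\alpha\ge1/\beta$, at most $1+\beta\ln t\le3.5\ln^2(t+2)$ blocks $[\alpha^l,\alpha^{l+1})$ cover $[1,t]$.
Suppose that \eqref{eq:bad} holds for some $N$ in block $l$ with $\bar r_e(N)<r_e$.
Then $\bar r_e(N)<z$, where $z<r_e$ solves $\kl(z,r_e)=\beta/\alpha^{l+1}$.
(If there is no such $z$, the event is empty.)

The logarithm of the moment generating function of a reward is at most $\phi(s)=sr_e+\sigma^2s^2/2$ in model (G), and at most $\phi(s)=\ln(1-r_e+r_e\exp(s))$ in model (B).
In both models some $s<0$ satisfies $sz-\phi(s)=\kl(z,r_e)$.
The nonnegative supermartingale $\exp(N(s\bar r_e(N)-\phi(s)))$ starts at $1$, and on our event it reaches $\exp(\beta/\alpha)=\exp(\beta-1)$.
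By the maximal inequality this has probability at most $\exp(1-\beta)$.
The case $\bar r_e(N)>r_e$ is symmetric.
Thus \eqref{eq:bad} has probability at most
\[
7\ln^2(t+2)\exp(1-\beta)\le\frac{20}{(t+2)\ln^2(t+2)} .
\]

Both $\hat\lambda_t$ and $\Lambda_t/n_t$ average at least $m_t/2$ periods.
By Hoeffding's inequality in each coordinate, each of them violates its condition with probability at most $2I\exp(-m_t^{1/3}/(4I^2))$.
This proves the first claim.
For the second, note that each value of $m_t$ occurs at most twice, that $\sum_{s\ge3}1/(s\ln^2s)\le1/\ln2<3/2$, and that $\int_0^\infty\exp(-x^{1/3}/(4I^2))\,dx=384I^6$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:sum}]
Let $c=\sqrt{32\sigma^2\beta_t}$.
The first use of a pair $e$ contributes at most $4$.
A use in a period $s\le t$ with $N_{es}=N\ge1$ contributes at most $(c/\sqrt N-\Delta_e)^+$.
The sum of these terms over $N$ is at most
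\[
\int_0^\infty\big(c/\sqrt x-\Delta_e\big)^+dx=\frac{c^2}{\Delta_e}.
\]
It is also at most $2c\sqrt{N_{e,t+1}}$.
Sum over $e$, and use $\sum_e\sqrt{N_{e,t+1}}\le\sqrt{IJt}$ and $2c\le12\sigma\sqrt{\beta_t}$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:count}]
Let $F(0)=0$ and $F(N)=N\,\kl^+(\bar r_e(N),q)$.
By the definition of the UCB, $u_{et}\ge q$ if and only if $F(N_{et})\le\beta_t$.
Each $F(N)$ is finite, and $F(N)/N\to\kl(r_e,q)\in(0,\infty)$ almost surely by the strong law of large numbers.
Hence there is an almost surely finite $\beta^0$ such that, for all $\beta\ge\beta^0$ and all $N\ge0$,
\[
F(N)>\beta\ \Longrightarrow\ N\ge\frac{(1-\gamma)\beta}{\kl(r_e,q)},\qquad
F(N)\le\beta\ \Longrightarrow\ N\le\frac{(1+\gamma)\beta}{\kl(r_e,q)} .
\]
The variable $\beta^0$ depends only on the reward sequence of $e$, so its law does not depend on $T$.
The lemma follows because $\min_{t\ge t_0/2}\beta_t\to\infty$.
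\end{proof}

\end{document}
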